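# On almost sure Bayesian model selection: a three models theorem for log splines

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the path of the posterior distribution of the model index as the sample grows and the hierarchical prior stays fixed. The models are log spline densities of order $q\ge2$ with $K$ equal knot intervals, with regular priors on $K$ and on a sufficiently large box of coefficients. The true log density is Hölder continuous and has spline approximation error $K^{-\beta+o(1)}$ for some $\beta>1/2$. In probability, one value of $K$ asymptotically takes all the posterior mass. We prove that this fails almost surely, and that almost surely three values of $K$ take all the mass. The number three is exact if the log density is in $C^{q+1}$ with $q$th derivative nonzero almost everywhere, the coefficient priors are uniform and the prior on $K$ is of Poisson or geometric type. The limit points of the ranked posterior probabilities are then, almost surely, all ranked probability vectors with at most three nonzero entries. Both results follow from general theorems on hierarchical priors.

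## 1. Introduction

A hierarchical prior leaves the choice among models to the data. This paper asks how many models the posterior keeps in use along a single sequence of observations.

Let $X_1,X_2,\ldots$ be independent with distribution $P_0$ and density $f_0$. For each $\gamma$ in a countable set $\Gamma$, let $\Pi_\gamma$ be a prior on densities and let $\lambda_\gamma>0$ be its weight, where $\sum\lambda_\gamma=1$. These objects do not depend on the sample size. For $x=(x_1,\ldots,x_n)$ put

$$\ell_\gamma(x)=\log\lambda_\gamma+\log\int\prod_{i=1}^n\frac{f(x_i)}{f_0(x_i)}\,\Pi_\gamma(df),$$

which we assume finite, and let $\ell_{n,\gamma}=\ell_\gamma(X_1,\ldots,X_n)$. The posterior distribution of the model index is

$$\pi_n(\gamma)=\frac{e^{\ell_{n,\gamma}}}{\sum_{\gamma'\in\Gamma}e^{\ell_{n,\gamma'}}}.$$

We write $p_n=(p_{n,1},p_{n,2},\ldots)$ for these probabilities in decreasing order.

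Ghosal, Lember and van der Vaart [8] gave general conditions for a hierarchical posterior to adapt to the best model in probability. Xing [20] obtained almost sure versions, and gave conditions under which the index posterior concentrates on the models whose rate is within a constant factor of the best rate. Rousseau and Szabó [16] locate hyperparameters with comparable precision. For splines, such statements leave polynomially many candidates.

More is known for a fixed collection of misspecified parametric models. Berk [2] observed that the posterior need not converge when several candidates are equally wrong. Yang and Zhu [21] and Huggins and Miller [9] showed that it then typically puts nearly all its mass on one random model; see also [13]. The latter results concern convergence in distribution.

Our aim is to determine the almost sure behaviour for log spline models, the main example of [8; 20], under a fixed prior on the number of knots. Under conditions (P) and (F) of Section 3 we prove that

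$$p_{n,1}+p_{n,2}+p_{n,3}\longrightarrow1\quad\text{almost surely},$$

whereas $p_{n,1}\to1$ holds in probability but not almost surely. Under the further smoothness and prior assumptions of Theorem 3.2, the set of limit points of $p_n$ is almost surely

$$\Sigma_3=\{(p_1,p_2,p_3,0,0,\ldots):\ p_1\ge p_2\ge p_3\ge0,\ p_1+p_2+p_3=1\}.$$

Thus the posterior returns infinitely often to a nearly even split among three models, while the fourth model is eventually always negligible. We know of no earlier description of this limit set in a nonparametric problem.

The result also bears on the question of Petrone, Rousseau and Scricciolo [14] of when Bayes and empirical Bayes posteriors merge almost surely in total variation. In the setting of Theorem 3.2, no data-driven choice of one or two models merges with the hierarchical posterior, and the three leading models do.

The number three has a simple origin. The differences among $k+1$ log marginal likelihoods resemble a random walk in $\mathbb R^k$, and centred walks with finite nondegenerate covariance are recurrent exactly for $k\le2$ [4]. Here this is only an analogy. The number and the dimensions of the competing models grow polynomially, and every model competes for only a finite time. Moreover, ties must be resolved to within $O(1)$ although the fluctuations are polynomially large.

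We estimate probabilities of ties by moving the observations slightly, so that chosen marginal likelihoods change by prescribed amounts. Perturbing a sample to prove anti-concentration is a known device; see Chatterjee [3]. The contrast between the two modes of convergence parallels the two cities theorem for the parabolic Anderson model [11], which suggested our title.

We write $a\lesssim b$ if $a\le Cb$ with $C$ independent of $n$ and of the model index, and $a\approx b$ if also $b\lesssim a$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-A})$ for every $A$, uniformly in all auxiliary parameters. Polynomially many such events may therefore be intersected. We write $Y\prec y$ if, for each $\nu>0$, $|Y|\le n^\nu y$ w.o.p. The maximum norm of a vector $t$ is $|t|$. Variance and covariance under $P_0$ are $\operatorname{Var}_0$ and $\operatorname{Cov}_0$.

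## 2. Ranked Posterior Probabilities

Let $N=N_n=n^a(\log n)^b$ with $0<a<1$ and $b\in\mathbb R$. In the application, $N$ is essentially the dimension of the competing models. Let $I_n\subset\Gamma$ be nonrandom sets with $4\le|I_n|\le n$. Denote by $G_{n,k}$ the difference between the largest and the $(k+1)$th largest of the numbers $\ell_{n,\gamma}$, $\gamma\in I_n$. All conditions are required only for large $n$.

**Definition 2.1.** *Let $0\le m<n$ and $1\le\rho\le n$ depend on $n$. We call $I_n$ $(m,\rho)$-steerable if the following holds for every fixed $R\ge1$ and all large $n$. For each $S\subset I_n$ with $|S|\le3$ there are random samples $X^t$ of size $n$, indexed by $t\in[-R\rho,R\rho]^S$ and defined on one probability space. They share their first $m$ coordinates, $X^0$ has law $P_0^n$, and:*

(S1) *for every $A$ there is $C=C(A,R)$ such that $P(X^t\in\mathcal B)\le CP(X^{t'}\in\mathcal B)+n^{-A}$ for all $t,t'$ and all measurable $\mathcal B$;*

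(S2) *for each pair $t,t'$, w.o.p. there is a number $z$ such that*

$$\big|\ell_\gamma(X^t)-\ell_\gamma(X^{t'})-(t_\gamma-t'_\gamma)-z\big|\le|t-t'|/8\quad\text{for all }\gamma\in I_n,$$

*where $t_\gamma=t'_\gamma=0$ for $\gamma\notin S$.*

**Theorem 2.2.** *Suppose that*

(1) *$\pi_{n'}(\Gamma\setminus I_n)\le e^{-N_n}$ w.o.p., for $n\le n'\le n+n/N_n$;*

(2) *$\ell_{n',\gamma}-\ell_{n,\gamma}\prec1$ for the same $n'$ and all $\gamma\in I_n$;*

(3) *for each small $\nu>0$, $I_n$ is $(m,N_n^{1/2-\nu})$-steerable for some $m=m_n$.*

*Then $p_{n,1}\to1$ in probability, and for each $0<c<1/6$, almost surely for all large $n$,*

$$1-p_{n,1}-p_{n,2}-p_{n,3}\le\exp(-N_n^c).$$

To show that three models are needed, we require steering by the most recent observations and a condition that keeps the third model within reach.

**Theorem 2.3.** *Suppose that (1) and (2) hold and that*

(3′) *$I_n$ is $\big(m,\sqrt{N_n(n-m)/n}\,\big)$-steerable, uniformly in $0\le m\le n-n/N_n$;*

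(4) *$P(G_{n,2}\le D_0\sqrt{N_n})\ge1/2$ for some constant $D_0\ge1$.*

*Then almost surely the set of limit points of $(p_n)$ in $\ell^1$ is $\Sigma_3$.*

Both theorems are proved in the Appendix.

## 3. Log Spline Density Models

Log spline models go back to Stone [17]. Fix $q\ge2$. Let $\mathcal S_K$ be the space of $C^{q-2}$ functions on $[0,1]$ that are polynomials of degree less than $q$ between consecutive knots $j/K$. Its B-spline basis $B_1,\ldots,B_J$, $J=K+q-1$, is nonnegative, sums to one, and has supports of length at most $q/K$. We identify $\theta\in\mathbb R^J$ with $s=\sum\theta_jB_j$.

We use the following standard facts [7; 6]. Uniformly in $K$,

$$\|s\|_\infty\approx\|\theta\|_\infty,\qquad\|s\|_2\approx K^{-1/2}\|\theta\|_2,\qquad\|s\|_\infty\lesssim\sqrt K\|s\|_2,\qquad\|B_j'\|_\infty\lesssim K.$$

There is a quasi-interpolant onto $\mathcal S_K$ that reproduces splines, is uniformly bounded in supremum norm, and uses only function values within distance $O(1/K)$. The $L^2[0,1]$-projection $Q_K$ onto $\mathcal S_K$ is also uniformly bounded in supremum norm. Fix $c_q>0$ such that the coefficients of $Q_Ku$ are always bounded by $\|u\|_\infty/(4c_q)$.

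Put $f_s=e^s/\int e^s$ and $\Theta_K=\{\theta:\sum\theta_j=0,\ \|\theta\|_\infty\le M\}$. The prior $\Pi_K$, $K\in\Gamma=\mathbb N$, is the law of $f_s$ when $\theta$ has a positive density $w_K$ on $\Theta_K$. Write $g=\log f_0$ and $\varepsilon_K=\|g-Q_Kg\|_2$. Our assumptions are:

**(P)** For some $c,C>0$ we have $e^{-CK\log(K+1)}\le\lambda_K\le Ce^{-cK}$ and $|\log w_K(\theta)-\log w_K(\theta')|\le C\|\theta-\theta'\|_1$.

**(F)** The function $g$ is Hölder continuous of some order $\alpha\in(0,1]$, $\|g\|_\infty\le c_qM$, and $\varepsilon_K=K^{-\beta+o(1)}$ for some $\beta>1/2$.

The last requirement says that $g$ has a definite smoothness, which need not be known. It holds with $\beta=q$ if $g\in C^{q+1}$ and $g^{(q)}\not\equiv0$; see (3.5). It holds with $\beta=a+1/2$ if $g(x)=x^a+\text{const}$ with noninteger $a\in(0,q-1/2)$. Indeed, the quasi-interpolant then has error $O(K^{-a}j^{a-q})$ on the $j$th interval, and scaling on the first interval gives the lower bound.

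**Theorem 3.1.** *Assume (P) and (F). For each $0<c<1/(12\beta+6)$, almost surely for all large $n$,*

$$1-p_{n,1}-p_{n,2}-p_{n,3}\le\exp(-n^c).$$

*Moreover, $p_{n,1}\to1$ in probability, but $\liminf_np_{n,1}\le1/2$ almost surely.*

**Theorem 3.2.** *Let $g\in C^{q+1}[0,1]$ satisfy $\|g\|_\infty\le c_qM$ and $g^{(q)}\ne0$ almost everywhere. Assume (P), let each $w_K$ be uniform, and let*

$$-\log\lambda_K=a_1K\log K+a_2K+O(\sqrt K),\qquad a_1\ge0,$$

*as for Poisson and geometric weights. Then almost surely the set of limit points of $(p_n)$ is $\Sigma_3$.*

Let $\Pi_n$ be the full posterior on densities and $\Pi_n^{(k)}$ the posterior conditioned on the $k$ most probable values of $K$. Total variation distance is the supremum over events.

**Corollary 3.3.** *Under (P) and (F), $\|\Pi_n-\Pi_n^{(3)}\|_{TV}\to0$ almost surely. Under the assumptions of Theorem 3.2, almost surely*

$$\limsup_n\|\Pi_n-\Pi_n^{(1)}\|_{TV}=\tfrac23,\qquad\limsup_n\|\Pi_n-\Pi_n^{(2)}\|_{TV}=\tfrac13,$$

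*and no data-dependent mixture of one, respectively two, within-model posteriors gives a smaller value.*

*Proof.* The models have different dimensions, so the priors $\Pi_K$ are mutually singular. A mixture of $k$ within-model posteriors is therefore at distance at least $1-p_{n,1}-\cdots-p_{n,k}$ from $\Pi_n$, with equality for $\Pi_n^{(k)}$. Now apply Theorems 3.1 and 3.2. □

We need three lemmas, proved in the Appendix. Conditions (P) and (F) are in force. Let $s_K$ minimize the Kullback–Leibler divergence $\mathrm{KL}(f_0,f_s)$ over $\Theta_K$, and put $f_K=f_{s_K}$ and $r_K=\log(f_K/f_0)$. For $h\in\Theta_K-s_K$,

$$\log f_{s_K+h}=\log f_K+h-P_0h-D(h),\qquad D(h)=\log\int f_Ke^{h-P_0h}.\tag{3.1}$$

Given any sample of size $n\ge K$ with empirical measure $\mathbb P_n$, let $Z=\mathbb P_n-P_0$ and

$$\delta=\sqrt{K/n}+\sup\{Zv:v\in\mathcal S_K,\ \|v\|_2\le1\}.$$

Let $\langle\cdot\rangle$ denote posterior expectation within model $K$, and let $\bar h=\langle h\rangle$.

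**Lemma 3.4.** *There is $c>0$ such that the following hold for large $K$.*

(i) *The coefficients of $s_K$ are bounded by $3M/4$, and $\int f_Kv=P_0v$ for $v\in\mathcal S_K$. Also $\|r_K\|_2^2\approx-P_0r_K\approx\varepsilon_K^2$, $\|r_K\|_\infty\le K^{-c}$ and $\|s_K'\|_\infty\le K^{1-c}$.*

(ii) *$|D(h)-\frac12\operatorname{Var}_0h|\lesssim(\|h\|_\infty+\|r_K\|_\infty)\|h\|_2^2$.*

(iii) *For every sample, $\langle\|h\|_2^2\rangle\lesssim\delta^2$, and for all $v\in\mathcal S_K$,*

$$|\operatorname{Cov}_0(\bar h,v)-Zv|\lesssim(\sqrt K\delta+\|r_K\|_\infty)\,\delta\,\|v\|_2.$$

**Lemma 3.5.** *Let $W$ be the norm of a sum of at most $n$ i.i.d. centred vectors $\zeta_i$ in a separable Hilbert space. Suppose that $\|\zeta_i\|^2\lesssim K\le\sqrt n$ and $E(\zeta_i,v)^2\lesssim\|v\|^2$ for all $v$. Then for $1\le x\le K$,*

$$P\big(|W^2-EW^2|>Cn\sqrt{Kx}\big)\le Ce^{-x}.$$

From now on, $N$ is $n^{1/(2\beta+1)}$ times a fixed power of $\log n$, and $I_n\subset[Nn^{-o(1)},Nn^{o(1)}]$. Since $\beta>1/2$, the ratio $N/\sqrt n$ is polynomially small.

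Let $n-m\ge n/N$. Put $Z'=n^{-1}\sum_{i\le m}(\delta_{X_i}-P_0)$, and define $u_L\in\mathcal S_L$ by

$$\int u_Lv=Z'(v/f_0)\quad\text{for all }v\in\mathcal S_L.$$

Let $\varphi$ be a continuous function with integral zero, which may depend on $X_1,\ldots,X_m$. We call it *admissible* if, for a fixed constant $C_0$,

$$\|\varphi\|_*:=\|\varphi\|_\infty+N\sup_x\Big|\int_0^x\varphi\Big|\le C_0\sqrt{(n-m)/\log n}.$$

Let $F_\varphi$ be the distribution function with density $f_0+\varphi/(n-m)$. The sample $X^\varphi$ keeps $X_1,\ldots,X_m$ and replaces $X_i$ by $F_\varphi^{-1}(F_0(X_i))$ for $m<i\le n$.

**Lemma 3.6.** *For admissible $\varphi,\varphi'$, the samples $X^\varphi,X^{\varphi'}$ satisfy the inequality in (S1). There is $c>0$ such that w.o.p., for all $L\in I_n$,*

$$\ell_L(X^\varphi)-\ell_L(X^{\varphi'})=z+\int(\varphi-\varphi')(r_L+u_L)+O\big(n^{-c}\sqrt{N/n}\,\|\varphi-\varphi'\|_*\big),$$

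*where $z$ does not depend on $L$. For each of these samples and models, $\delta\prec\sqrt{N/n}$.*

*Proof of Theorem 3.1.* We verify the conditions of Theorem 2.2 for $N=n^{1/(2\beta+1)}$. Steps 1 and 2 are unaffected if $N$ is multiplied by a power of $\log n$.

*Step 1: condition (1).* For $K=\lceil N\rceil$, the coefficients within maximum distance $1/n$ of those of $s_K$ have prior mass at least $e^{-CK\log n}$. Hence $\ell_{n,K}\ge\sum_ir_K(X_i)-CK\log n$. The right side is $\prec N$ by Lemma 3.4(i) and Bernstein's inequality.

Fix a small $\nu>0$. Since $Ee^{\ell_{n,K}}=\lambda_K$, Markov's inequality gives $\sum_{K\ge Nn^\nu}e^{\ell_{n,K}}\le e^{-cNn^\nu}$ w.o.p.

For small $K$ we use Lemma 4.2 of [20], which builds on [19], with exponent $1/2$ and $r=3$. It implies that if all densities of model $K$ are at Hellinger distance at least $3\varepsilon$ from $f_0$, then $Ee^{\ell_{n,K}/2}$ is at most $e^{-n\varepsilon^2/4}$ times the Hellinger $\varepsilon$-covering number of the model.

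Every $K\le Nn^{-\nu}$ has a multiple $K'\in[Nn^{-\nu},2Nn^{-\nu}]$, so $n\varepsilon_K^2\ge n\varepsilon_{K'}^2\ge Nn^{2\beta\nu-o(1)}$. The Hellinger distance from $f_0$ to the model is $\gtrsim\varepsilon_K$. We may thus take $n\varepsilon^2=Nn^{\beta\nu}$, with covering number at most $e^{CK\log n}$. It follows that $\sum_{K\le Nn^{-\nu}}e^{\ell_{n,K}}\le e^{-Nn^{\beta\nu}/4}$ w.o.p.

Consequently, for each $\nu$, w.o.p. the mass of $\pi_{n'}$ outside $[Nn^{-\nu},Nn^\nu]$ is at most $e^{-2N}$ for all $n\le n'\le2n$. This remains true for a sequence $\nu_n\to0$ decreasing slowly enough. Take $I_n=\mathbb N\cap[Nn^{-\nu_n},Nn^{\nu_n}]$.

*Step 2: condition (2).* Since $Ee^{\ell_{n',L}-\ell_{n,L}}=1$, the increment is at most $\log^2n$ w.o.p. By Jensen's inequality and (3.1) it is at least $\sum_{n<i\le n'}v(X_i)$, where

$$v=r_L+\bar h-P_0\bar h-\langle D(h)\rangle$$

depends on the first $n$ observations. By Lemma 3.4, $\|v\|_\infty\lesssim1$ and $|P_0v|+P_0v^2\prec N/n$. Bernstein's inequality, applied conditionally, shows that the sum is $\prec1$.

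*Step 3: a trace computation.* Put $e_\omega(x)=e^{2\pi i\omega x}$, $\Omega_K=\mathbb Z\cap[0.49K,0.51K]$ and

$$T_{KL}=\operatorname{Re}\sum_{\omega\in\Omega_K}\int e_{-\omega}\,Q_Le_{\omega-K}.$$

We claim that

$$|T_{KK}|\approx K,\qquad|T_{KL}|\le|T_{KK}|/30+O(1)\quad(L\ne K).\tag{3.2}$$

The periodic splines have codimension $q-1$ in $\mathcal S_L$. By Bessel's inequality, replacing $Q_L$ by the projection onto them changes $T_{KL}$ by at most $q-1$. They have the orthogonal basis consisting of $1$ and the functions $\sum_{\mu\equiv j\ (\mathrm{mod}\ L)}\mu^{-q}e_\mu$, $1\le j<L$.

After this replacement, the term indexed by $\omega$ vanishes unless $L$ divides $K$ and does not divide $\omega$. In that case it equals

$$\frac{(\omega(\omega-K))^{-q}}{\sum_{\mu\equiv\omega\ (\mathrm{mod}\ L)}\mu^{-2q}}.$$

For $L=K$ these terms have a common sign and are of order one. If $L$ is a proper divisor of $K$, the denominator contains a term with $|\mu|\le K/6$. Indeed, $|\omega-L|\le0.01K$ when $L=K/2$, and otherwise $L/2\le K/6$. The ratio to the corresponding term for $L=K$ is therefore at most

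$$\sum_{j\in\mathbb Z}(6|j+\omega/K|)^{-2q}\le2\sum_{j\ge0}(2.94+6j)^{-4}<1/30.$$

This proves (3.2).

*Step 4: condition (3).* Take $m=\lfloor n/2\rfloor$. The noise in the first half of the sample will determine the direction in which we move the second half. For $K\in I_n$ define

$$\psi_K=\operatorname{Re}\sum_{\omega\in\Omega_K}Z'(e_{-\omega})e_{\omega-K},\qquad\varphi_K=\frac{n^2}{mT_{KK}}\psi_K.$$

Both $\psi_K$ and its primitive are trigonometric polynomials of degree at most $K$. Bernstein's inequality on a grid of $O(K)$ points gives $\|\psi_K\|_*\prec\sqrt{N/n}$, and so $\|\varphi_K\|_*\prec\sqrt{n/N}$.

The variable $\int\psi_Kr_L$ is $Z'$ applied to a nonrandom trigonometric polynomial of degree at most $K$ and $L^2$-norm at most $\|r_L\|_2\prec\sqrt{N/n}$. Hence $\int\varphi_Kr_L\prec N^{-1/2}$.

Next,

$$\int\psi_Ku_L=\operatorname{Re}\sum_{\omega\in\Omega_K}Z'(e_{-\omega})\,Z'\big((Q_Le_{\omega-K})/f_0\big).$$

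Its mean is $mT_{KL}/n^2$, because $\int Q_Le_{\omega-K}=0$. The functions $n(\psi_K\pm u_L)$ are sums of i.i.d. vectors in $L^2[0,1]$ that satisfy Lemma 3.5 with $\max(K,L)$ in place of $K$. By polarization, $\int\psi_Ku_L$ differs from its mean by $\prec\sqrt N/n$. Together with (3.2), this gives w.o.p.

$$\Big|\int\varphi_K(r_L+u_L)-1\{K=L\}\Big|\le\frac1{30}+o(1),\qquad K,L\in I_n.\tag{3.3}$$

Let $|t|\le RN^{1/2-\nu}$. Put $\varphi^t=\sum_{K\in S}t_K\varphi_K$ on the event that $\max_K\|\varphi_K\|_*\le N^{\nu/2}\sqrt{n/N}$, and $\varphi^t=0$ otherwise. This event depends on the first $m$ observations and holds w.o.p., and $\varphi^t$ is admissible. Lemma 3.6 and (3.3) give (S1) and (S2) for $X^t=X^{\varphi^t}$, since $3/30<1/8$. Theorem 2.2 now yields the first two assertions.

*Step 5: one model does not suffice.* By (3.1) and Lemma 3.4,

$$|\ell_{n+1,L}-\ell_{n,L}|\lesssim\|r_L\|_\infty+\sqrt L\,\delta\longrightarrow0$$

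almost surely, uniformly in $L\in I_n$. By (1), the leading models at times $n$ and $n+1$ eventually lie in $I_n$. As $\min I_n\to\infty$, the leader changes infinitely often, and along those times $p_{n,2}/p_{n,1}\to1$. □

*Proof of Theorem 3.2.* We apply Theorem 2.3 with $N=(n/\log n)^{1/(2q+1)}$, so that $nN^{-2q}=N\log n$.

*Step 1: the approximation error.* Let $\mathsf B_q$ be the Bernoulli polynomial of degree $q$, extended periodically from $[0,1]$. Put

$$b_K(x)=-\frac{g^{(q)}(x)}{q!}\mathsf B_q(Kx)=2g^{(q)}(x)\sum_{j\ge1}\frac{\cos(2\pi jKx-\pi q/2)}{(2\pi j)^q}.\tag{3.4}$$

This is the classical leading term of the spline error [1]. We derive the remainder bounds that we need.

The function $y^q-\mathsf B_q(y)$ is a spline of order $q$ with integer knots. By Taylor's formula, on each interval of length $O(1/K)$ the function $g+K^{-q}b_K$ is therefore within $O(K^{-q-1})$ of an element of $\mathcal S_K$. Its quasi-interpolant $\tilde s$ satisfies $\|\tilde s-g-K^{-q}b_K\|_\infty\lesssim K^{-q-1}$.

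We have $\operatorname{Var}_0b_K=2\tau+O(1/K)$, where $2\tau=(q!)^{-2}P_0(g^{(q)})^2\int_0^1\mathsf B_q^2>0$. For an interior B-spline, $\int B_j(x)\mathsf B_q(Kx)\,dx=0$, because its translates sum to one. Since $f_0g^{(q)}$ is Lipschitz, $P_0(b_KB_j)=O(K^{-2})$ for interior $j$. For the boundedly many other $j$ it is $O(K^{-1})$. Thus $|P_0(b_Kv)|\lesssim K^{-1/2}\|v\|_2$ on $\mathcal S_K$. For $s=\tilde s+K^{-q}v$ we obtain

$$K^{2q}\operatorname{Var}_0(s-g)=2\tau+\operatorname{Var}_0v+O\big(K^{-1}+K^{-1/2}(\operatorname{Var}_0v)^{1/2}\big).\tag{3.5}$$

Hence $\varepsilon_K\approx K^{-q}$, and (F) holds with $\beta=q$.

For $s=s_K$, Lemma 3.4(i) gives $\operatorname{Var}_0v\lesssim1$. The oscillation of $s_K-g$ is then $O(K^{1/2-q})=O(1/K)$. By (4.3) below, $\mathrm{KL}(f_0,f_s)=(\frac12+O(1/K))\operatorname{Var}_0(s-g)$ for both $s=s_K$ and $s=\tilde s$. Being an interior minimizer of a convex function, $s_K$ minimizes the divergence over all of $\mathcal S_K$. Comparison with $\tilde s$ in (3.5) gives $\operatorname{Var}_0v\lesssim1/K$. Therefore

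$$-P_0r_K=\tau K^{-2q}+O(K^{-2q-1}),\qquad\|r_K-K^{-q}b_K\|_2\lesssim K^{-q-1/2},\qquad\|r_K\|_\infty\lesssim K^{-q}.\tag{3.6}$$

*Step 2: the marginal likelihood.* Let $K=Nn^{o(1)}$. Compare the integral of $e^{nZh-nD(h)}$ over $\Theta_K-s_K$ with that of $e^{nZh-n\operatorname{Var}_0h/2}$ over the hyperplane $\sum\theta_j=0$. For a large constant $C$, each receives at least half its value from $\|h\|_2\le C\delta$. This follows from Lemma 3.4(iii) and from the Gaussian second moment, respectively.

W.o.p. this ball lies in the domain. On it the exponents differ by $\prec N(N/\sqrt n+N^{-q})$, by Lemma 3.4(ii). This is polynomially small since $q\ge2$.

Let $V_K$ be the matrix of $\operatorname{Var}_0$ in an orthonormal basis of the hyperplane, and let $\chi_K^2=n\sup_h(Zh)^2/\operatorname{Var}_0h$. Then w.o.p.

$$\ell_{n,K}=\log\frac{\lambda_K}{\operatorname{vol}\Theta_K}+\sum_{i\le n}r_K(X_i)+\frac{\chi_K^2}2+\frac{J-1}2\log\frac{2\pi}n-\frac12\log\det V_K+O(1).$$

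Lemma 3.5 gives $\chi_K^2=J-1+O(\sqrt K(\log n)^{3/4})$ w.o.p. The local limit theorem for sums of uniform variables gives $\log\operatorname{vol}\Theta_K=K\log(2M)+O(1)$. We also claim that, for a constant $\kappa_0$,

$$\log\det(KV_K)=\kappa_0K+O(\sqrt K).\tag{3.7}$$

By interlacing, if two symmetric matrices have spectra in a fixed compact subset of $(0,\infty)$ and differ by rank $r$, their log determinants differ by $O(r)$. At a cost $O(1)$ we may thus replace $KV_K$ by the banded matrix $(KP_0B_iB_j)$ of the interior B-splines. At a further cost $O(\sqrt K)$ we may cut this matrix into diagonal blocks of size $k\approx\sqrt K$.

As a quadratic form, the block located at $x$ is $f_0(x)(1+O(K^{-1/2}))H_k$, where $H_k$ is the Gram matrix of $k$ consecutive B-splines with integer knots. Interlacing also gives $\log\det H_{k+k'}=\log\det H_k+\log\det H_{k'}+O(1)$. Hence $\log\det H_k=\kappa_1k+O(1)$ for a constant $\kappa_1$. Summing over the blocks proves (3.7), with $\kappa_0=\kappa_1+\int g$.

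Put $\xi_K=\sqrt n\,Zb_K$. By (3.6) and Bernstein's inequality, $\sum_ir_K(X_i)$ differs from $-\tau nK^{-2q}+\sqrt nK^{-q}\xi_K$ by $\prec1$. Altogether, for a constant $\kappa$,

$$\ell_{n,K}=-\Psi_n(K)+\sqrt nK^{-q}\xi_K+\varrho_K,\tag{3.8}$$

$$\Psi_n(K)=\tau nK^{-2q}+\tfrac K2\log(n/K)+a_1K\log K+\kappa K.$$

The last two terms of (3.8) are $\prec\sqrt N$. For $K\approx N$ we have more precisely $|\varrho_K|\lesssim\sqrt N(\log n)^{3/4}$ w.o.p.

*Step 3: conditions (1) and (2).* Uniformly over the range of $K$ found in Step 1 of the preceding proof,

$$\frac{\Psi_n(xN)}{N\log n}=\tau x^{-2q}+\Big(\frac{q+a_1}{2q+1}+o(1)\Big)x.$$

The limiting function has a unique minimizer $x_0>0$. An integer minimizer $K^*$ of $\Psi_n$ in this range therefore satisfies $K^*/N\to x_0$. Now take

$$I_n=\mathbb N\cap[0.9x_0N,\,1.1x_0N].$$

Outside $[0.95x_0N,1.05x_0N]$ we have $\Psi_n-\Psi_n(K^*)\gtrsim N\log n$, so (3.8) yields (1). Condition (2) was proved above.

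*Step 4: condition (3′).* For a small fixed $\eta>0$ define

$$\phi_K(x)=(2\pi)^q\frac{g^{(q)}(x)}{g^{(q)}(x)^2+\eta}\cos(2\pi Kx-\pi q/2),\qquad\varphi_K=K^q\Big(\phi_K-\int\phi_K\Big).$$

Integration by parts gives $\int\phi_K=O(1/K)$ and $\|\varphi_K\|_*\lesssim N^q$. No element of $I_n$ is a proper multiple of another. Hence (3.4) gives, for $K,L\in I_n$,

$$\int\phi_Kb_L=1\{K=L\}+O\Big(\int\frac{\eta}{(g^{(q)})^2+\eta}\Big).\tag{3.9}$$

The remainder tends to zero with $\eta$, because $g^{(q)}\ne0$ almost everywhere. Also

$$\int\varphi_Ku_L=Z'\big((Q_L\varphi_K)/f_0\big)\prec N^q/\sqrt n\le N^{-1/2}.$$

By (3.6), the bound (3.3) therefore holds for these $\varphi_K$ if $\eta$ is small, uniformly in $m$. For $|t|\le R\sqrt{N(n-m)/n}$ the function $\sum_{K\in S}t_K\varphi_K$ is admissible, since $N^{2q+1}=n/\log n$. Lemma 3.6 yields (3′).

*Step 5: the two leaders have large $\xi_K$.* By (3.9), $\operatorname{Var}_0(b_K-b_L)\gtrsim1$ for distinct $K,L\in I_n$. Take two disjoint blocks of $d=\lfloor N^{1/4}\rfloor$ integers within distance $2d$ of $K^*$.

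The $b_K$ are uniformly bounded and $d^{5/2}/\sqrt n\to0$. Under these conditions, Yurinskii's coupling ([15], Chapter 10) places the vector $(\xi_K)$ of a block within distance $3$ of a centred Gaussian vector with the same covariance, with probability tending to one. The maximum of this Gaussian vector has mean $\gtrsim\sqrt{\log d}$, by Sudakov's inequality, and has bounded variance [12]. So, with probability tending to one, each block contains a $K$ with $\xi_K\gtrsim\sqrt{\log n}$.

On both blocks, $\Psi_n-\Psi_n(K^*)\lesssim d\log n=o(\sqrt N)$. By (3.8), two models in $I_n$ then have $\ell_{n,K}\ge-\Psi_n(K^*)+c\sqrt N\log n$, and hence so do the two leaders. Since $\Psi_n\ge\Psi_n(K^*)$, a second use of (3.8) shows that, for some $c_0>0$,

$$P\big(\xi_K\ge c_0\sqrt{\log n}\text{ for both leading }K\in I_n\big)\longrightarrow1.\tag{3.10}$$

*Step 6: condition (4).* Let $k\in\{1,2\}$ and $S\subset I_n$ with $|S|=k$. Take $m=0$, $a=(\log5)/c_0$ and

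$$v=\sum_{K\in S}(b_K-P_0b_K),\qquad\varphi=a\sqrt{n/\log n}\;f_0v.$$

Integration by parts shows that $\varphi$ is admissible. By Lemma 3.6 and (3.6), w.o.p. the passage from $X^0$ to $X^\varphi$ changes every difference $\ell_K-\ell_L$, $K,L\in I_n$, by at most $C_1\sqrt N$.

Let $\mathcal B_S$ be the set of samples for which $\min_S\ell_K-\max_{I_n\setminus S}\ell_L>C_1\sqrt N$ and $\min_S\xi_K\ge c_0\sqrt{\log n}$. On $\mathcal B_S$, the likelihood ratio of $X^\varphi$ to $X^0$ is

$$\prod_{i\le n}\Big(1+\frac{av(x_i)}{\sqrt{n\log n}}\Big)\ge\exp\Big(\frac{a\sum_S\xi_K}{\sqrt{\log n}}-o(1)\Big)\ge5-o(1).$$

Consequently

$$(5-o(1))P(X^0\in\mathcal B_S)\le P(X^\varphi\in\mathcal B_S)\le P\Big(\min_S\ell_{n,K}>\max_{I_n\setminus S}\ell_{n,L}\Big)+O(n^{-3}).$$

The events on the right are disjoint for different $S$ of size $k$. Sum over $S$ and use (3.10). The gap between the $k$th and $(k+1)$th models thus exceeds $C_1\sqrt N$ with probability at most $1/5+o(1)$. Hence $P(G_{n,2}>2C_1\sqrt N)\le2/5+o(1)$, which gives (4). □

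## 4. Appendix

We begin with two-sided bounds on the probability of a tie. For $S\subset I_n$ put

$$Y_S(x)=\Big(\ell_\gamma(x)-\max_{\gamma'\in I_n\setminus S}\ell_{\gamma'}(x)\Big)_{\gamma\in S},$$

with coordinates listed in a fixed order of $\Gamma$. Write $X=(X_1,\ldots,X_n)$.

**Lemma 4.1.** *Let $I_n$ be $(m,\rho)$-steerable.*

(i) *For $k\le3$, $y\ge1$, every event $\mathcal B$ determined by $X_1,\ldots,X_m$ and every $A$,*

$$P(\mathcal B,\ G_{n,k}\le y)\le C_A(y/\rho)^kP(\mathcal B)+O(n^{-A}).$$

(ii) *Suppose that $\rho\to\infty$ and $P(G_{n,2}\le D_0\rho)\ge1/2$. Fix $y\in\mathbb R^2$ and $0<\eta<\min(y_1,y_2)$. Then*

$$P\big(|Y_S(X)-y|\le\eta\text{ for some }S\subset I_n\text{ with }|S|=2\big)\gtrsim\rho^{-2}.$$

*Proof.* Restrict $t$ to the grid $n^{-1}\mathbb Z^S\cap[-R\rho,R\rho]^S$, which has polynomially many points. By (S2), w.o.p. all pairs of grid points satisfy

$$|Y_S(X^t)-Y_S(X^{t'})-(t-t')|\le|t-t'|/4.\tag{4.1}$$

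(i) If $G_{n,k}\le y$, then $Y_S(X)\in[0,y]^k$ for some $S$ of size $k$. Take $R=2$ and let $\mathcal T$ be the set of grid points in $[-2\rho,-\rho]^S$.

Assume (4.1). Two points $t\in\mathcal T$ with $Y_S(X^t)\in[0,y]^k$ are at distance at most $4y/3$. Such points therefore form a fraction $\lesssim(y/\rho)^k$ of $\mathcal T$. If one exists, then $\min Y_S(X^0)\ge\rho-2\rho/4>0$.

The event $\mathcal B$ is the same for all the samples $X^t$. Averaging (S1) over $\mathcal T$ gives

$$P\big(\mathcal B,\ Y_S(X)\in[0,y]^k\big)\le C_A(y/\rho)^kP\big(\mathcal B,\ \min Y_S(X)>0\big)+O(n^{-A-3}).$$

The events on the right are disjoint for different $S$ of size $k$. Summation proves (i).

(ii) Take $R=3D_0$. Assume (4.1) and $Y_S(X^0)\in[0,D_0\rho]^2$. Starting from $t_0=0$, put $d_j=y-Y_S(X^{t_j})$ and let $t_{j+1}$ be a grid point nearest to $t_j+d_j$. By (4.1), $|d_{j+1}|\le|d_j|/4+1/n$. After $O(\log n)$ steps we have $|d_j|\le2/n$, and for large $n$ all these iterates satisfy $|t_j|\le2D_0\rho$.

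Every grid point $t$ within $\eta/2$ of the last iterate satisfies $|Y_S(X^t)-y|\le\eta$. These points form a fraction $\gtrsim\rho^{-2}$ of the grid. Averaging (S1) now gives

$$P\big(|Y_S(X)-y|\le\eta\big)\ge c\rho^{-2}P\big(Y_S(X)\in[0,D_0\rho]^2\big)-O(n^{-5}).$$

The events on the left are disjoint, and those on the right cover $\{G_{n,2}\le D_0\rho\}$. Summation proves (ii). □

*Proof of Theorem 2.2.* Lemma 4.1(i) gives $P(G_{n,1}\le N_n^{1/4})\to0$. Together with (1) and $|I_n|\le n$, this shows that $p_{n,1}\to1$ in probability.

Choose $c<c'<1/6$, and then $\nu$ so small that $\sigma=3(1/2-\nu-c')>1$. Lemma 4.1(i) gives $P(G_{n,3}\le N_n^{c'})\lesssim N_n^{-\sigma}$.

Starting from a large $n_1$, let $n_{j+1}=n_j+\lfloor n_j/N_{n_j}\rfloor$. The interval $[2^k,2^{k+1})$ contains $O(N_{2^k})$ of these times, and $\sum_kN_{2^k}^{1-\sigma}<\infty$. By the Borel–Cantelli lemma, almost surely $G_{n_j,3}>N_{n_j}^{c'}$ for all large $j$.

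By (2), almost surely for large $j$ and $n_j\le n\le n_{j+1}$, all but three indices of $I_{n_j}$ have $\pi_n(\gamma)\le\exp(-N_{n_j}^{c'}/2)$. Summing over these indices and using (1) completes the proof. □

*Proof of Theorem 2.3.* Condition (3′) with $m=0$ implies (3), so almost surely all limit points lie in $\Sigma_3$.

For the converse, fix $y_1>y_2>\eta>0$. Starting from a large $n_1$, let $n_{j+1}=n_j+\lceil2n_j/N_{n_j}\rceil$. Let $\mathcal A_j$ be the event of Lemma 4.1(ii) at time $n_j$. Then $P(\mathcal A_j)\gtrsim1/N_{n_j}$.

On $\mathcal A_j$ we have $G_{n_j,2}\le y_1+\eta$. For $i<j$, Lemma 4.1(i) with $m=n_i$ therefore gives

$$P(\mathcal A_i\cap\mathcal A_j)\lesssim P(\mathcal A_i)\,\frac{n_j}{N_{n_j}(n_j-n_i)}+n_j^{-3}.\tag{4.2}$$

We use a weighted second moment argument in the manner of Kochen and Stone [10]. Put $W_k=\sum_{j\le k}1_{\mathcal A_j}/\log n_j$. Then

$$EW_k\gtrsim\sum_{j\le k}\frac{n_{j+1}-n_j}{n_j\log n_j}\longrightarrow\infty.$$

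Fix $i$. If $n_i<n_j\le2n_i$, the fraction in (4.2) is $\lesssim1/(j-i)$. The sum of these fractions with weights $1/\log n_j$ is $O(1)$. If $n_j>2n_i$, the fraction is at most $2/N_{n_j}\lesssim P(\mathcal A_j)$. It follows that

$$EW_k^2\lesssim1+EW_k+(EW_k)^2.$$

By the Paley–Zygmund inequality, $W_k\ge EW_k/2$ with probability bounded away from zero. Hence infinitely many $\mathcal A_j$ occur with positive probability. Each $\mathcal A_j$ is symmetric in $X_1,\ldots,X_{n_j}$, so the Hewitt–Savage law raises this probability to one.

By (1), almost surely for all large $j$ for which $\mathcal A_j$ occurs, the three leaders in $I_{n_j}$ are the three leaders in $\Gamma$. At those times,

$$|\log(p_{n_j,1}/p_{n_j,3})-y_1|\le\eta,\qquad|\log(p_{n_j,2}/p_{n_j,3})-y_2|\le\eta.$$

Let $y_1,y_2,\eta$ range over the rationals. Since $p_{n,1}+p_{n,2}+p_{n,3}\to1$, the limit set contains a dense subset of $\Sigma_3$. Being closed, it equals $\Sigma_3$. □

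*Proof of Lemma 3.4.* Note that $\operatorname{Var}_0s\approx\|s\|_2^2$ when the coefficients of $s$ sum to zero.

(i) Let $u=s-g$ and $\operatorname{osc}u=\sup u-\inf u$. Taylor's formula gives

$$\mathrm{KL}(f_0,f_s)=\int_0^1(1-t)\operatorname{Var}_{f_{g+tu}}(u)\,dt=\tfrac12e^{O(\operatorname{osc}u)}\operatorname{Var}_0u.\tag{4.3}$$

Subtract from $Q_Kg$ the average of its coefficients. The result $\check s$ lies in $\Theta_K$ and has coefficients bounded by $M/2$. By (4.3), $\mathrm{KL}(f_0,f_K)\approx\operatorname{Var}_0(s_K-g)\approx\varepsilon_K^2$. This gives the orders of $P_0r_K$ and $\|r_K\|_2$. It also gives $\|s_K-\check s\|_\infty\lesssim\sqrt K\varepsilon_K$, which is polynomially small.

Thus the coefficients of $s_K$ are bounded by $3M/4$, and the first order conditions read $\int f_Kv=P_0v$. Since $\|g-Q_Kg\|_\infty\lesssim K^{-\alpha}$ and $r_K$ has a zero, $\|r_K\|_\infty$ is polynomially small. So is the oscillation of $s_K$ on each knot interval. Markov's inequality for polynomials then bounds $s_K'$.

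(ii) The derivative of $D$ in the direction $v$ is $\partial_vD(h)=\int_0^1\operatorname{Cov}_{f_{s_K+th}}(h,v)\,dt$. Hence $\partial_hD(h)\gtrsim\|h\|_2^2$ and

$$|\partial_vD(h)-\operatorname{Cov}_0(h,v)|\lesssim(\|h\|_\infty+\|r_K\|_\infty)\|h\|_2\|v\|_2.\tag{4.4}$$

Integration along the segment from $0$ to $h$ gives (ii).

(iii) The posterior density of $h$ is $p\propto w_K(s_K+h)e^{nZh-nD(h)}$, and (P) gives $|\partial_v\log w_K|\lesssim K\|v\|_2$. The domain is convex and contains $0$. The divergence theorem for the field $hp(h)$ therefore yields $J-1+\langle\partial_h\log p\rangle\ge0$. Thus

$$n\langle\|h\|_2^2\rangle\lesssim K+(n\delta+K)\langle\|h\|_2\rangle,$$

which proves the first bound.

For the second bound, subtracting a constant allows us to assume that the coefficients of $v$ sum to zero. Let $\chi(h)=(1-C\sqrt K\|h\|_2)_+$, with $C$ so large that $\chi$ vanishes on the boundary of the domain. Integration by parts gives $\langle\chi\,\partial_v\log p+\partial_v\chi\rangle=0$. Hence

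$$|\langle\chi\,(Zv-\partial_vD)\rangle|\lesssim(K/n)\|v\|_2\le\delta^2\|v\|_2.$$

Moreover,

$$\langle(1-\chi)|Zv-\partial_vD|\rangle\lesssim\sqrt K\,\big\langle\|h\|_2(\delta+\|h\|_2)\big\rangle\|v\|_2\lesssim\sqrt K\delta^2\|v\|_2.$$

These two estimates and (4.4) complete the proof. □

*Proof of Lemma 3.5.* We have $EW\lesssim\sqrt{nK}$. Talagrand's inequality [18], applied to the linear functionals of norm one, gives

$$|W-EW|\lesssim\sqrt{(n+\sqrt K\,EW)x}+\sqrt Kx$$

with probability at least $1-Ce^{-x}$. As $K^2\le n$, it follows that $\operatorname{Var}W\lesssim n$ and that the right side is $\lesssim\sqrt{nx}$ for $x\le K$. Finally, use $W^2-EW^2=(W-EW)(W+EW)-\operatorname{Var}W$. □

*Proof of Lemma 3.6.* Inequalities for the last $n-m$ observations are applied conditionally on the first $m$.

The log likelihood ratio of the two samples is a sum of $n-m$ independent terms of size $O(((n-m)\log n)^{-1/2})$, with total mean $O(1/\log n)$. By Hoeffding's inequality it exceeds a suitable constant with probability at most $n^{-A}$. This proves (S1).

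For either sample write $Z=Z'+Z''$. The conditional mean of $Z''$ has density $\varphi/n$ or $\varphi'/n$, which is $O(n^{-1/2})$. By Bernstein's inequality,

$$Z''v\prec\|v\|_2/\sqrt n\tag{4.5}$$

for each $v\in\mathcal S_L$ determined by $X_1,\ldots,X_m$. The same bound holds for $Z'v$ and $Z'(v/f_0)$ if $v$ is nonrandom. Applying these bounds to an orthonormal basis gives $\delta+\|u_L\|_2\prec\sqrt{N/n}$.

Put $\psi=\varphi-\varphi'$ and $\Delta v=\sum_{i>m}\big(v(X_i^\varphi)-v(X_i^{\varphi'})\big)$. The conditional mean of $\Delta v$ is $\int\psi v$. We have

$$\ell_L(X^\varphi)-\ell_L(X^{\varphi'})+\Delta g=\log\langle e^{\Delta s}\rangle_{\varphi'}=-\log\langle e^{-\Delta s}\rangle_\varphi,$$

where the subscript indicates the sample. By Jensen's inequality, this number lies between the two values of $\Delta(s_L+\bar h)$ given by the two posteriors. We take $z=\int\psi g-\Delta g$. It then suffices to show, for either posterior, that

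$$\Delta(s_L+\bar h)-\int\psi(s_L+u_L)=O\big(n^{-c}\sqrt{N/n}\,\|\psi\|_*\big)\quad\text{w.o.p.}\tag{4.6}$$

Both densities are bounded below, so $|X_i^\varphi-X_i^{\varphi'}|\lesssim\|\psi\|_*/(N(n-m))$. Hoeffding's inequality and Lemma 3.4(i) give

$$\Delta s_L-\int\psi s_L\prec\frac{N^{-c}\|\psi\|_*}{\sqrt{n-m}}\le N^{-c}\sqrt{N/n}\,\|\psi\|_*.\tag{4.7}$$

A summand of $\Delta B_j$ is nonzero with probability $O(1/L)$. Bernstein's inequality therefore gives $\Delta B_j-\int\psi B_j\prec\|\psi\|_*/\sqrt{N(n-m)}$. The coefficients of $\bar h$ have $\ell^1$-norm $\lesssim L\delta$, so

$$\Delta\bar h-\int\psi\bar h\prec\frac N{\sqrt n}\sqrt{N/n}\,\|\psi\|_*.\tag{4.8}$$

It remains to compare $\bar h$ with $u_L$. Choose $x_j$ in the support of $B_j$. By the definition of $u_L$,

$$P_0(u_LB_j)-Z'B_j=\int u_L\,(f_0-f_0(x_j))B_j-Z'\big((1-f_0(x_j)/f_0)B_j\big).$$

The first term is at most a constant times $L^{-\alpha-1/2}$ times the $L^2$-norm of $u_L$ on that support. The second is $\prec L^{-\alpha}(nL)^{-1/2}$. Summing squares over $j$ gives, simultaneously for all $v\in\mathcal S_L$,

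$$P_0(u_Lv)-Z'v\prec N^{-\alpha}\sqrt{N/n}\,\|v\|_2.$$

The case $v=1$ shows that $P_0(u_Lv)$ may be replaced here by $\operatorname{Cov}_0(u_L,v)$.

Since $\int\psi=0$, there is $v_\psi\in\mathcal S_L$ with $\|v_\psi\|_2\lesssim\|\psi\|_2$ and $\operatorname{Cov}_0(v_\psi,v)=\int\psi v$ for all $v\in\mathcal S_L$. It is determined by $X_1,\ldots,X_m$. Lemma 3.4(iii) now yields, w.o.p.,

$$\int\psi(\bar h-u_L)=Z''v_\psi+O\big(n^{-c}\sqrt{N/n}\,\|\psi\|_2\big).$$

By (4.5), the first term on the right can be absorbed in the second. Together with (4.7) and (4.8), this proves (4.6). □
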